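# Order √n Samples, up to Logarithms, for the SAA Method for Row-W Stochastic Extended Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sample average approximation (SAA) of a stochastic extended vertical linear complementarity problem in $n$ unknowns whose expected matrices have the row W-property. Let $K\ge1$ bound the maximum-norm noise of the matrices multiplied by the error bound constant of the problem. We prove that, up to logarithmic factors, $K^2\sqrt n$ samples suffice for the SAA problem to be solvable and for all its solutions to obey an explicit error bound, with exponentially small failure probability. A polynomial failure bound holds if $K$ bounds the noise only in mean square. For $K>12$ and large $n$, order $K^2\sqrt n$ samples are necessary in the worst case, whereas order $K^2n$ may be needed before the sampled matrices inherit the row W-property.

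**AMS Subject Classification:** 90C33, 90C15

**Key Words:** sample average approximation, extended vertical linear complementarity problem, row W-property, sample complexity

## 1. Introduction

Let $\xi$ be a random vector, and let $M_j(\xi)\in\mathbb R^{n\times n}$ and $q_j(\xi)\in\mathbb R^n$, $j=1,\dots,k$, be integrable. The stochastic extended vertical linear complementarity problem (SEVLCP) asks for $x\in\mathbb R^n$ such that, componentwise,

$$\min_{1\le j\le k}\{\mathbb E[M_j(\xi)]x+\mathbb E[q_j(\xi)]\}=0.\tag{1}$$

Put $m=kn$ and stack the blocks into $M(\xi)\in\mathbb R^{m\times n}$ and $q(\xi)\in\mathbb R^m$, with means $\bar M$ and $\bar q$. For $y=(y^1,\dots,y^k)\in\mathbb R^m$ write $\Phi(y)=\min_jy^j$. Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, the SAA problem is

$$\Phi(\widehat Mx+\widehat q)=0,\qquad \widehat M=\frac1N\sum_{t=1}^NM(\xi^t),\quad \widehat q=\frac1N\sum_{t=1}^Nq(\xi^t).\tag{2}$$

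Zhang, Shan and Chi [1] treat the case $k=3$, $M_3=I$, $q_3=0$. Their Theorem 3 states that if $M_1(\xi)$ and $M_2(\xi)$ are symmetric positive definite, then almost surely (2) has solutions for all large $N$, converging to a given solution of (1). That hypothesis is not sufficient (Example 1). We use instead the row W-property of $\bar M$, which characterizes unique solvability of (1) for every $\bar q$ [2]. Under regularity of this kind, almost sure convergence is classical [3, 4], and exponential rates are known for more general problems [5].

We ask how large $N$ has to be. Let $\kappa$ be the maximum-norm error bound constant of $\bar M$ (Definition 1), and suppose that $\kappa\|M(\xi)-\bar M\|_\infty\le K$, where $K\ge1$. The closest earlier results are the perturbation bounds of Chen and Xiang [6] and of Wu, Li and Wang [7]. They impose a condition of the type $\kappa\|\widehat M-\bar M\|<1$, which makes $\widehat M$ inherit the row W-property. Combined with concentration inequalities, this gives a sufficient sample size of order $K^2(n+\log m)$. Theorem 8(b) shows that no argument which passes the row W-property to $\widehat M$, in whatever norm, can improve the order $K^2n$ on this class.

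Our main result, Theorem 7, is that

$$N\ge C_0K^2\big(\sqrt n\,\log(2m)+\log(\kappa\|\bar M\|_\infty)\big)$$

is already enough, with $C_0$ an absolute constant. From this size on, with high probability, (2) is solvable and every one of its solutions satisfies an error bound with no explicit dependence on the dimension. The entries of $(M(\xi),q(\xi))$ may depend on one another arbitrarily. We assume no symmetry, monotonicity or strict complementarity. Theorem 8(a) shows that, for $K>12$ and large $n$, (2) may have no solution at all below order $K^2\sqrt n$. The worst-case sample size is therefore determined up to logarithmic factors, which we do not remove.

Logarithmic dependence on the dimension is known in other settings. One is Markov decision processes, where the sampled operator is automatically a contraction [8]. Another is stochastic approximation for contractive equations [9]. Our lower bound concerns SAA, not every estimator. In convex optimization, a separation between SAA and uniform convergence is proved in [10].

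Two ideas in our proof are borrowed. Building small covers by a greedy iteration is familiar from learning theory and private data analysis [11, 12]. The principle that a data-dependent vector with a short description behaves like a fixed vector is used in adaptive data analysis [13]. We apply these ideas to describe every approximate solution of (2) by a short sequence of corrections.

Section 2 proves the upper and lower bounds. Section 3 tests the hypothesis and the error bound on two examples.

From now on, $\|\cdot\|$ is the maximum norm of a vector or the induced matrix norm, that is, the largest absolute row sum. The unit ball of $\mathbb R^n$ in this norm is $B_n$, and $e_i$ is the $i$th unit vector. We use McDiarmid's inequality [14]: if a function $f$ of independent variables changes by at most $c_t$ when the $t$th variable changes, then for $a>0$ each of the events $\pm(f-\mathbb Ef)\ge a$ has probability at most $\exp(-2a^2/\sum_tc_t^2)$.

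**Definition 1** (see [15] and [7, Lemma 2.2]). The matrix $\bar M$ has the *row W-property* if $\sum_jD_j\bar M_j$ is nonsingular for all nonnegative diagonal matrices $D_j$ with $\sum_jD_j=I$. In that case $\kappa$ denotes the maximum of $\|(\sum_jD_j\bar M_j)^{-1}\|$ over all such $D_j$. Note that $\kappa\|\bar M\|\ge1$.

## 2. Main Results

The following assumption is in force throughout this section.

**Assumption 1.** $\bar M$ has the row W-property.

The first lemma is known [2, 15]. We include its short proof.

**Lemma 2.** *For every $p\in\mathbb R^m$, the equation $\Phi(\bar Mh+p)=0$ has a unique solution $h=Y(p)$. The map $Y$ is positively homogeneous and $\kappa$-Lipschitz.*

*Proof.* For real numbers, $\min_ja_j-\min_jb_j$ is a convex combination of the differences $a_j-b_j$. Hence, for suitable $D_j$ as in Definition 1,

$$\Phi(\bar Mh+p)-\Phi(\bar Mh'+p')=\sum_jD_j\bar M_j(h-h')+\sum_jD_j(p-p')^j.$$

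It follows that

$$\|h-h'\|\le\kappa\|\Phi(\bar Mh+p)-\Phi(\bar Mh'+p')\|+\kappa\|p-p'\|.$$

Thus $h\mapsto\Phi(\bar Mh+p)$ is injective and has closed range. Its range is open by invariance of domain, so it is a bijection. The same inequality gives the Lipschitz bound, and uniqueness gives homogeneity. □

Let $\bar x$ be the solution of (1) and put $\bar p=\bar M\bar x+\bar q$. For each $p$ with $\Phi(p)=0$, define

$$X_p(w)=\kappa^{-1}Y(p+w),\qquad X=X_{\bar p}.$$

Each map $X_p:\mathbb R^m\to\mathbb R^n$ is 1-Lipschitz and vanishes at $0$. A few of these maps approximate $X$ at every scale.

**Lemma 3.** *For $0<\eta\le1$ there is a set $\mathcal P\subset\Phi^{-1}(0)$ with $|\mathcal P|\le4m\kappa\|\bar M\|/\eta$ and the following property. For every $r>0$, some $p\in\mathcal P$ satisfies*

$$\|r^{-1}X(rz)-X_p(z)\|\le\eta\qquad\text{for all }z\in B_m.$$

*Proof.* By homogeneity, $r^{-1}X(rz)=X_{\bar p/r}(z)$. Put $L=2+\kappa\|\bar M\|$ and $h=Y(\bar p/r+z)$. Then $\|h\|\le\kappa$, so $\|\bar Mh+z\|\le L-1$.

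Replace by $L$ all entries of the nonnegative vector $\bar p/r$ that exceed $L$. This alters only entries of $\bar Mh+\bar p/r+z$ that are positive both before and after the change, so $h$ remains the solution. Next round every entry down to a multiple of $\eta$, and call the result $p$. Then $\Phi(p)=0$, and Lemma 2 gives the required estimate.

Each entry of $p$ is monotone in $r$ and changes value at most $L/\eta$ times. Hence at most $1+mL/\eta\le4m\kappa\|\bar M\|/\eta$ vectors $p$ occur. □

**Lemma 4.** *Let $\beta,\theta>0$, and let $\psi\in C^2(\mathbb R^m)$ satisfy $\psi(0)=0$ and $\partial_i^2\psi\le\beta$ for all $i$. For a positive integer $J$, put*

$$U=\{(\theta/\beta)z:\ z\in\mathbb Z^m,\ \|z\|_1\le J\},$$

*so that $|U|\le(2m+1)^J$. If a vector $y$ satisfies $u^Ty-\psi(u)\le J\theta^2/(2\beta)$ for all $u\in U$, then $y\in\nabla\psi(U)+\theta B_m$.*

*Proof.* Suppose that the conclusion fails, and put $f(u)=u^Ty-\psi(u)$. At each point of $U$, some partial derivative of $f$ exceeds $\theta$ in absolute value. A step of length $\theta/\beta$ along that coordinate, with the appropriate sign, increases $f$ by more than $\theta^2/\beta-\theta^2/(2\beta)$. After $J$ such steps from $0$, we reach a point of $U$ where $f>J\theta^2/(2\beta)$. This is a contradiction. □

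In the next two lemmas, $G=\sum_{t=1}^NG_t$ is a sum of independent mean-zero $m\times n$ random matrices. We assume that, for some constants $g_t$ and $\Lambda>0$,

$$\|G_t\|\le g_t,\qquad\sum_tg_t^2\le1/\Lambda.\tag{3}$$

Put $\Delta=1+\sqrt{n/\Lambda}$. Let $T$ be the least integer with $4^T\ge20\Delta$, and set

$$\eta=4^{-T},\qquad J=2\eta^{-2},\qquad Q=(2m+1)^J.$$

Then $20\Delta\le\eta^{-1}<80\Delta$.

**Lemma 5.** *There are nonrandom sets $\mathcal N\subset\mathbb R^m$ and $\mathcal N_h\subset\mathbb R^m$, $h\in B_n$, each with at most $Q$ points, such that:*

*(a) $\|G\|\le\Delta$, except with probability at most $me^{-\Lambda/2}$;*

*(b) $GB_n\subset\mathcal N+\frac14B_m$, except with probability at most $Qe^{-\Lambda/512}$;*

*(c) for each fixed $h\in B_n$, we have $Gh\in\mathcal N_h+\eta B_m$ and $\|Gh\|\le\frac14$, except with probability at most $Qe^{-\Lambda}+2me^{-\Lambda/32}$.*

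*Proof.* Consider the quadratic form $\psi(u)=\frac n2\mathbb E\|G^Tu\|_2^2$. Since the $G_t$ are independent and centered,

$$\partial_i^2\psi=2\psi(e_i)=n\sum_t\mathbb E\|G_t^Te_i\|_2^2\le n/\Lambda\le\Delta^2.$$

By the Cauchy–Schwarz inequality, $\mathbb E\|G^Tu\|_1\le\sqrt{2\psi(u)}$. Changing $G_t$ changes $\|G^Tu\|_1$ by at most $2g_t\|u\|_1$. McDiarmid's inequality therefore gives

$$\mathrm P\big(\|G^Tu\|_1>\sqrt{2\psi(u)}+a\|u\|_1\big)\le e^{-\Lambda a^2/2}.\tag{4}$$

Taking $a=1$ and $u=e_1,\dots,e_m$ proves (a).

For (b), take $U$ from Lemma 4 with $\theta=\frac14$ and $\beta=\Delta^2$, and put $\mathcal N=\nabla\psi(U)$. Apply (4) with $a=\frac1{16}$ to every $u\in U$. We have $\sqrt{2\psi}\le\psi+\frac12$, $\|u\|_1\le J/(4\Delta^2)$ and $J\ge800\Delta^2$. So outside an event of the stated probability, all $u\in U$ and $h\in B_n$ satisfy

$$u^TGh-\psi(u)\le\|G^Tu\|_1-\psi(u)\le\frac12+\frac J{64\Delta^2}\le\frac J{32\Delta^2}.$$

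Lemma 4 now gives (b).

For (c), put

$$\psi_h(u)=\Lambda^{-1}\log\mathbb Ee^{\Lambda u^TGh}=\Lambda^{-1}\sum_t\log\mathbb Ee^{\Lambda u^TG_th}.$$

The derivative $\partial_i^2\psi_h$ is $\Lambda$ times a sum of variances of the variables $(G_th)_i\in[-g_t,g_t]$ under exponentially tilted laws. It is therefore at most $1$. Take $U'$ from Lemma 4 with $\theta=\eta$ and $\beta=1$, and put $\mathcal N_h=\nabla\psi_h(U')$. Here $J\theta^2/(2\beta)=1$, and Markov's inequality gives

$$\mathrm P\big(u^TGh-\psi_h(u)>1\big)\le e^{-\Lambda}.$$

A union bound over $U'$ and Lemma 4 give the inclusion. Finally, McDiarmid's inequality gives $\mathrm P(|(Gh)_i|>\frac14)\le2e^{-\Lambda/32}$ for each $i$. □

The next lemma is the central estimate. It replaces the contraction argument and allows $\|G\|$ to be large. Put

$$\Lambda_0=\sqrt n\,\log(2m)+\log(\kappa\|\bar M\|).$$

**Lemma 6.** *There is an absolute constant $C_0\ge2$ with the following property. If (3) holds with $\Lambda\ge C_0\Lambda_0$, then outside an event of probability at most $e^{-\Lambda/1024}$ we have $\|G\|\le\Delta$ and*

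$$\|w\|\le3(1+\|G\|)\,\|w-sGX(w)\|\qquad\text{for all }w\in\mathbb R^m,\ s\in[0,1].\tag{5}$$

*Proof. Step 1: a nonrandom list of candidates.* Let $\Gamma=\eta\mathbb Z\cap[0,2]$. Let $\Pi$ be the coordinatewise projection onto $B_m$, which is 1-Lipschitz. For each $p$ in the set $\mathcal P$ of Lemma 3, define $\mathcal Y_0^p=\{0\}$ and

$$\mathcal Y_{l+1}^p=\{\Pi(s'v+\gamma\nu):\ s',\gamma\in\Gamma,\ y\in\mathcal Y_l^p,\ v\in\mathcal N_{X_p(y)},\ \nu\in\mathcal N\}.$$

Since $|\Gamma|\le Q$, we have $|\mathcal Y_l^p|\le Q^{4l}$. The nonrandom set

$$\mathcal H=\{X_p(y):\ p\in\mathcal P,\ y\in\mathcal Y_l^p,\ 0\le l\le T\}\subset B_n$$

thus has at most $2|\mathcal P|Q^{4T}$ points. Let $\mathcal E$ be the event on which (a) and (b) of Lemma 5 hold, and (c) holds for every $h\in\mathcal H$. Then

$$\mathrm P(\mathcal E^c)\le8|\mathcal P|Q^{4T+1}e^{-\Lambda/512}.$$

Because $\eta^{-1}<80\Delta$, there is an absolute constant $C'$ such that

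$$\log\big(8|\mathcal P|Q^{4T+1}\big)\le\log(\kappa\|\bar M\|)+C'\Delta^2\log(2\Delta)\log(2m).\tag{6}$$

The first term is at most $\Lambda/C_0$. If $\Lambda\ge n$, then $\Delta\le2$ and the second term is at most $6C'\Lambda/C_0$. Otherwise $1\le\Lambda<n$, so $\Delta^2\le4n/\Lambda$ and $\log(2\Delta)\le2\log(2m)$. The second term is then at most

$$8C'n\log^2(2m)/\Lambda\le8C'\Lambda/C_0^2.$$

For $C_0$ large enough, (6) is at most $\Lambda/1024$ in both cases. Hence $\mathrm P(\mathcal E^c)\le e^{-\Lambda/1024}$.

*Step 2: approximation from the list.* Assume that $\mathcal E$ occurs. Fix $w\ne0$ and $s\in[0,1]$, and put

$$z=w/\|w\|,\qquad h=X(w)/\|w\|\in B_n,\qquad\rho=\|z-sGh\|.$$

By Lemma 3, there is $p\in\mathcal P$ with $\|h-X_p(z)\|\le\eta$. Starting from $y_0=0$, we construct points $y_l\in\mathcal Y_l^p$ for $l\le T$. Write $\delta_l=\|z-y_l\|$ and $h_l=X_p(y_l)\in\mathcal H$, so that

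$$\|h-h_l\|\le\min\{2,\delta_l+\eta\}.$$

Let $\gamma$ be the least element of $\Gamma$ with $\gamma\ge\|h-h_l\|$. Then $\gamma\le\delta_l+2\eta$. By (b), some $\nu\in\mathcal N$ satisfies

$$\|sG(h-h_l)-\gamma\nu\|\le\gamma/4.$$

Choose $s'\in\Gamma\cap[0,1]$ with $|s-s'|\le\eta$. By (c), some $v\in\mathcal N_{h_l}$ satisfies

$$\|sGh_l-s'v\|\le|s-s'|\,\|Gh_l\|+\|Gh_l-v\|\le5\eta/4.$$

Set $y_{l+1}=\Pi(s'v+\gamma\nu)$. Since $\Pi z=z$,

$$\delta_{l+1}\le\rho+\gamma/4+5\eta/4\le\delta_l/4+\rho+2\eta.$$

As $\delta_0=1$ and $4^{-T}=\eta$, we obtain $\delta_T\le\frac43\rho+4\eta$.

*Step 3: conclusion.* We have $\|Gh_T\|\le\frac14$ and $5\eta\|G\|\le5\eta\Delta\le\frac14$. Therefore

$$1=\|z\|\le\rho+\|Gh_T\|+\|G\|(\delta_T+\eta)\le\tfrac12+\tfrac43(1+\|G\|)\rho.$$

Thus $1\le3(1+\|G\|)\rho$, which is (5). □

We can now state the main theorem. The sampling error at the true solution is

$$b_N=(\widehat M-\bar M)\bar x+\widehat q-\bar q.$$

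Let $\mathcal A_N$ be the event that (2) has a solution and that every solution $x_N$ of (2) satisfies

$$\|x_N-\bar x\|\le7\kappa\big(1+\kappa\|\widehat M-\bar M\|\big)\|b_N\|.\tag{7}$$

This is a semialgebraic condition on $(\widehat M,\widehat q)$, so $\mathcal A_N$ is measurable.

**Theorem 7.** *Suppose that the data are integrable and Assumption 1 holds. Let $K\ge1$.*

*(i) If $\kappa\|M(\xi)-\bar M\|\le K$ almost surely and $N\ge C_0K^2\Lambda_0$, then*

$$\mathrm P(\mathcal A_N)\ge1-\exp\Big(-\frac N{1024K^2}\Big).$$

*(ii) If $\kappa^2\,\mathbb E\|M(\xi)-\bar M\|^2\le K^2$, then for every $N$, with an absolute constant $C$,*

$$\mathrm P(\mathcal A_N)\ge1-\frac{CK^2(\Lambda_0+\sqrt n\log N)}N.$$

*(iii) With no further assumption, almost surely $\mathcal A_N$ occurs for all large $N$, and every sequence of SAA solutions converges to $\bar x$.*

Part (iii) is the classical qualitative statement. The new content is in (i) and (ii).

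*Proof.* Put $H=\kappa(\widehat M-\bar M)$. We first show that $\mathcal A_N$ occurs whenever

$$\|w\|\le7(1+\|H\|)\,\|w-sHX(w)\|\qquad\text{for all }w\in\mathbb R^m,\ s\in[0,1].\tag{8}$$

A point $\bar x+h$ solves (2) if and only if $\Phi(\bar Mh+\bar p+w)=0$, where $w=b_N+(\widehat M-\bar M)h$. By Lemma 2, this means $h=\kappa X(w)$. The solutions of (2) are therefore exactly the points

$$\bar x+\kappa X(w)\quad\text{with}\quad w=b_N+HX(w).$$

Since $\|X(w)\|\le\|w\|$, inequality (8) with $s=1$ gives (7).

For existence, take $R>7(1+\|H\|)\|b_N\|$. Compose $w\mapsto b_N+HX(w)$ with the radial retraction onto $RB_m$. Brouwer's theorem gives a point $w=s(b_N+HX(w))$ with $s\in(0,1]$, where either $s=1$ or $\|w\|=R$. By (8), $\|w\|<R$. Hence $s=1$, and (2) is solvable.

(i) Apply Lemma 6 with $G=H$, $g_t=K/N$ and $\Lambda=N/K^2$. Then (5) implies (8).

(ii) Put $Z_t=\kappa(M(\xi^t)-\bar M)$, and let $j_t$ be the least integer $j\ge0$ with $\|Z_t\|\le2^jK$. Let $\pi_j=\mathrm P(j_1=j)$, and let $\widehat\pi_j$ be the fraction of indices $t$ with $j_t=j$. Since $4^{j_1}\le1+4\|Z_1\|^2/K^2$, we have $\sum_j4^j\pi_j\le5$.

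Put $A_j=\mathbb E[Z_1\mid j_1=j]$, with $A_j=0$ if $\pi_j=0$. Then $\|A_j\|\le2^jK$ and $\sum_j\pi_jA_j=0$. Consequently $H=G+G'$, where

$$G=\frac1N\sum_t(Z_t-A_{j_t}),\qquad G'=\sum_j(\widehat\pi_j-\pi_j)A_j.$$

Take $\Lambda=C_0\Lambda_0+1024\log N$. Conditionally on $j_1,\dots,j_N$, the summands of $G$ are independent, centered and bounded by $g_t=2^{j_t+1}K/N$. By Markov's inequality, $\sum_tg_t^2>1/\Lambda$ has probability at most $20K^2\Lambda/N$. Applying Lemma 6 conditionally, we find that (5) and $\|G\|\le\Delta$ hold except with probability at most $(20K^2\Lambda+1)/N$.

Next, $\|G'\|\le K\sum_j2^j|\widehat\pi_j-\pi_j|$. The part of this sum with $2^j\le N$ has $L^2$ norm at most

$$\sum_{2^j\le N}2^j\sqrt{\pi_j/N}\le\sqrt{5(1+\log_2N)/N}.$$

The remaining part is at most $N^{-1}\sum_tV_t+\mathbb EV_1$, where $V_t=2^{j_t}\mathbf 1\{2^{j_t}>N\}$. Since $\mathbb EV_1\le5/N$ and $\mathbb EV_1^2\le5$, its $L^2$ norm is at most $\sqrt{5/N}+10/N$. Thus $\mathbb E\|G'\|^2\le C''K^2\log(2N)/N$ for an absolute constant $C''$. Also $\Lambda\ge\sqrt n$, so $\Delta^2\le4\sqrt n$. It follows that

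$$\mathrm P\Big(\|G'\|>\frac1{12\Delta}\Big)\le\frac{576\,C''K^2\sqrt n\,\log(2N)}N.$$

Outside these exceptional events, $3(1+\|G\|)\|G'\|\le\frac12$. Then (5) yields

$$\|w\|\le3(1+\|G\|)\,\|w-sHX(w)\|+\tfrac12\|w\|.$$

Since $1+\|G\|\le\frac{13}{12}(1+\|H\|)$, inequality (8) follows. Adding the exceptional probabilities proves (ii).

(iii) By the strong law of large numbers, $H\to0$ and $b_N\to0$ almost surely. Inequality (8) holds as soon as $\|H\|\le\frac12$, and (7) then gives convergence. □

**Remark 1.** In case (i), suppose also that $\|(M(\xi)-\bar M)\bar x+q(\xi)-\bar q\|\le\tau$ almost surely, and let $0<\delta<1$. Apply McDiarmid's inequality to each entry of $b_N$. With probability at least $1-\delta-e^{-N/(1024K^2)}$, problem (2) is solvable and all its solutions satisfy

$$\|x_N-\bar x\|\le7\kappa(1+K)\,\tau\sqrt{2\log(2m/\delta)/N}.$$

**Remark 2.** Theorem 7 can also be applied near a single solution $\bar x$. Replace each row of $(M(\xi),q(\xi))$ that is inactive in (1) at $\bar x$ by an active row from the same component of $\Phi$. Suppose only that this reduced problem satisfies Assumption 1, and apply the theorem to it. For the original data,

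$$\widehat Mx_N+\widehat q=\bar p+b_N+\widehat M(x_N-\bar x).$$

So a solution $x_N$ of the reduced SAA problem also solves (2) whenever $\|b_N\|+\|\widehat M\|\,\|x_N-\bar x\|$ is smaller than every positive entry of $\bar p$.

We turn to lower bounds. They already hold for ordinary linear complementarity problems, where $k=2$, $M_2=I$ and $q_2=0$.

**Theorem 8.** *Let $n\ge8$ and $K>12$. In each case below there is a stochastic linear complementarity problem in $\mathbb R^n$ that satisfies Assumption 1, with $\kappa\le3$, $\|\bar M\|\le3$ and $\kappa\|M(\xi)-\bar M\|\le K$, for which the stated event has probability at least $1-e^{-d/128}$ whenever $N\le10^{-4}K^2d$.*

*(a) With $d=\lfloor\sqrt{n/2}\rfloor$: problem (2) has no solution.*

*(b) With $d=n-1$: the matrix $\widehat M$ does not have the row W-property.*

*Proof.* Let $\xi$ be uniform on $\{1,\dots,d\}$. Put $\zeta_l=\mathbf 1\{\xi=l\}-1/d$, and let $\mu\in\mathbb R^d$ be the sample average of $\zeta$. Then $\mathbb E\zeta=0$, $\|\zeta\|_1\le2$ and $\sum_l\mu_l=0$. Take $a=K/6$ in case (a) and $a=K/4$ in case (b). In both cases $d\ge2$, $a>2$ and $N\le a^2d/256$. We claim that

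$$\mathrm P(a\|\mu\|_1>2)\ge1-e^{-d/128}.\tag{9}$$

If $N\le d/2$, then at least half of the values are never drawn, so $\|\mu\|_1\ge1$. Otherwise, the centered binomial variable $S=N\mu_1$ has variance $V\ge N/(2d)>\frac14$, and $\mathbb ES^4\le V+3V^2\le7V^2$. Hölder's inequality gives

$$\mathbb E|S|\ge V^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{V/7},$$

so $\mathbb E\|\mu\|_1\ge\frac14\sqrt{d/N}$. One sample changes $\|\mu\|_1$ by at most $2/N$. By McDiarmid's inequality, $\|\mu\|_1>\frac18\sqrt{d/N}\ge2/a$ with probability at least $1-e^{-d/128}$. This proves (9).

(a) Use $d+d^2\le n$ unknowns $v_j$ and $u_{jl}$, $1\le j,l\le d$, with random rows given by

$$\min\{u_{jl}-v_j+v_l,\ u_{jl}\}=0,\qquad\min\Big\{v_j+a\sum_l\zeta_lu_{jl}-\zeta_j,\ v_j\Big\}=0.$$

Give each remaining unknown the equation $\min\{x_i,x_i\}=0$. The true problem is obtained by replacing $\zeta$ by $0$, and the SAA problem by replacing $\zeta$ by $\mu$.

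The matrices in Definition 1 have identity rows, apart from the rows $u_{jl}-\lambda_{jl}(v_j-v_l)$ with $\lambda_{jl}\in[0,1]$. Hence Assumption 1 holds with $\kappa=\|\bar M\|=3$, and $\kappa\|M(\xi)-\bar M\|\le6a=K$.

Suppose that the SAA problem has a solution. Then $v\ge0$ and $u_{jl}=(v_j-v_l)_+$. Define

$$\varphi(r)=r+a\sum_l\mu_l(r-v_l)_+,\qquad r\ge0.$$

The equations for $v$ say that $\varphi(v_j)\ge\mu_j$, with equality if $v_j>0$. The function $\varphi$ is continuous and piecewise affine, vanishes at $0$, and has slope $1$ for large $r$.

At a breakpoint $r>0$, the slope of $\varphi$ jumps by

$$a\sum_{l:\,v_l=r}\mu_l=a\,|\{l:v_l=r\}|\,\varphi(r).$$

So $\varphi\varphi'$ has nonnegative jumps, and between breakpoints its derivative is $(\varphi')^2\ge0$. Since $\varphi\varphi'$ starts at $0$, the function $\varphi^2$ is nondecreasing. If $\varphi$ were negative somewhere, it would therefore stay negative, which contradicts its final slope. Hence $\varphi\ge0$.

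It follows that $\mu_j\ge0$ when $v_j>0$. When $v_j=0$, we have $\mu_j\le\varphi(0)=0$. Consequently

$$0\le\varphi'(0+)=1+a\sum_{l:\,v_l=0}\mu_l=1-\tfrac a2\|\mu\|_1.$$

This is impossible on the event in (9).

(b) Use unknowns $v_0,\dots,v_d$ and the rows

$$\min\Big\{v_0-a\sum_{l=1}^d\zeta_lv_l,\ v_0\Big\}=0,\qquad\min\{v_l-v_0,\ v_l\}=0\quad(1\le l\le d).$$

Assumption 1 holds with $\kappa=\|\bar M\|=2$, and $\kappa\|M(\xi)-\bar M\|\le4a=K$. For $\lambda\in[0,1]$, the rows

$$v_0-a\sum_l\mu_lv_l,\qquad v_l-\lambda\mathbf 1\{\mu_l>0\}v_0\quad(1\le l\le d)$$

form a matrix $\sum_jD_j\widehat M_j$ of the type in Definition 1. Its determinant is $1-\lambda a\|\mu\|_1/2$. On the event in (9), this vanishes for some $\lambda\in(0,1)$. □

## 3. Test Examples

Both examples are solved exactly. The first shows that the hypothesis of [1, Theorem 3] has to be changed.

**Example 1.** Let $n=2$, $k=3$, $M_3=I$ and $q_3=0$. With $\xi$ standard normal, take

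$$M_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad M_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad q_1(\xi)=q_2(\xi)=\begin{pmatrix}\xi\\\xi\end{pmatrix}.$$

Both matrices are symmetric positive definite, and $\bar x=0$ solves (1). Write $\widehat\xi$ for the sample mean. Any solution of (2) satisfies

$$x\ge0,\qquad x_1-2x_2+\widehat\xi\ge0,\qquad-2x_1+x_2+\widehat\xi\ge0.$$

Adding the last two inequalities gives $2\widehat\xi\ge x_1+x_2\ge0$. So (2) has no solution when $\widehat\xi<0$, which almost surely happens for infinitely many $N$.

The gap in the proof in [1] is that a generalized Jacobian of the minimum map can take different rows from different blocks. That positive definite blocks need not have the row W-property is also observed in [7, Remark 3.3].

The second example shows that the factor $1+\kappa\|\widehat M-\bar M\|$ in (7) cannot be replaced by a constant.

**Example 2.** Let $k=1$ and $a\ge1$, and take $\zeta$ and $\mu$ as in the proof of Theorem 8. Consider the random rows

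$$v-\zeta=0,\qquad v_0-a\zeta^Tv=0$$

in the unknowns $(v_0,v)\in\mathbb R^{1+d}$. Here $\bar M=I$, $\kappa=1$, $\bar x=0$ and $\|b_N\|=\|\mu\|$. The SAA solution is $v=\mu$, $v_0=a\|\mu\|_2^2$.

Take $N=\lfloor d^{2/3}\rfloor$. For fixed $a$ and large $d$, Theorem 7(i) applies with $K=2a$. Since $N\le d/2$, we also have

$$a\le\|\widehat M-\bar M\|\le2a,\qquad\|\mu\|_2^2\ge\frac1N-\frac1d\ge\frac1{2N}.$$

With probability at least $1-N^4/d^3$, which tends to $1$, no value is drawn four times. Then $\|b_N\|\le3/N$, and

$$\|x_N-\bar x\|\ge\frac a{2N}\ge\frac1{12}\|\widehat M-\bar M\|\,\|b_N\|.$$

Thus (7) is attained up to an absolute constant, for arbitrarily large values of $\|\widehat M-\bar M\|$.
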